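# STRONG CONVERGENCE OF A VISCOSITY ISHIKAWA PROCESS WITH IRREGULAR CONTROLS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity Ishikawa process of Qin, Su and Wu for two nonexpansive mappings with a common fixed point, without their hypothesis $F(T_1T_2)=F(T_1)\cap F(T_2)$. The space is reflexive with a uniformly Gâteaux differentiable norm, and $\sum\alpha_n=\infty$. Suppose that the space is strictly convex and that $\alpha_n$ is negligible, on intervals of indices, compared with $(1-\beta_n)\min\{\gamma_n,1-\gamma_n\}$. For otherwise arbitrary controls, we prove that the process converges strongly to a common fixed point exactly when its residuals tend to zero. The condition on the residuals can be omitted if the controls have bounded variation. It can also be omitted, with no regularity of the controls, if the space is uniformly convex and $\liminf\beta_n>0$. In both cases, strict convexity and negligibility together are necessary and sufficient for convergence to a common fixed point for all pairs.

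## 1. Introduction and Preliminaries

Throughout, $E\ne\{0\}$ is a real Banach space with normalized duality mapping
$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\},$$
and $F(T)$ is the fixed point set of a mapping $T$. By *admissible data* we mean a nonempty closed convex set $C\subset E$, nonexpansive mappings $T_1,T_2:C\to C$ with $F:=F(T_1)\cap F(T_2)\neq\emptyset$, a contraction $f:C\to C$ with constant $\rho<1$, and a point $x_0\in C$.

The viscosity method of Moudafi [10] replaces the fixed anchor in Halpern's iteration [6] by a contraction. Its basic Banach space version reads as follows.

**Theorem 1.1** (Xu [19]). *Let $E$ be uniformly smooth and let $T:C\to C$ be nonexpansive with a fixed point. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ converges strongly to a point of $F(T)$.*

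Building on this and on the work of Kim and Xu [7], Qin, Su and Wu [11] considered the process
$$
\begin{cases}
z_n=\gamma_nx_n+(1-\gamma_n)T_2x_n,\\
y_n=\beta_nx_n+(1-\beta_n)T_1z_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,
\end{cases}\tag{1.1}
$$
with controls $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n\in[0,1]$. Its intended limit is the solution of
$$q\in F,\qquad\langle f(q)-q,J(p-q)\rangle\le0\quad(p\in F).\tag{1.2}$$

**Theorem 1.2** (Qin, Su and Wu [11]). *Let $E$ be uniformly smooth, and take admissible data with $F(T_1T_2)=F$. Suppose that*

(i) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $\beta_n\to0$ *and* $\gamma_n\to0$;

(iii) $\sum(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|)<\infty$.

*Then (1.1) converges strongly to the solution of (1.2).*

The hypothesis $F(T_1T_2)=F$ already fails for $T_1=T_2=-I$. Related Banach space methods avoid such a hypothesis by mixing the mappings with weights that do not degenerate; see Shimoji and Takahashi [13] and Kimura, Takahashi and Toyoda [8]. For a single averaged mapping, Suzuki [15] showed that condition (i) needs no supplement.

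The closest results with degenerating weights that we know concern related schemes in Hilbert spaces. Cianciaruso, Marino, Muglia and Yao [2] treat a two-step scheme in which the ratio of the two controls has a limit. Sulaver [14] treats resolvent schemes in which a ratio of controls tends to zero, apart from exceptional indices of finite total viscosity weight.

Our aim is to find the exact condition under which (1.1) works for every pair, allowing controls that oscillate or vanish on long intervals. Write $a[m,n)=\sum_{m\le k<n}a_k$. For real $a_n$ and nonnegative $b_n$, we write $a_n\ll b_n$ if for every $\varepsilon>0$ there is an $N$ such that
$$|a[m,n)|\le\varepsilon\,(1+b[m,n))\qquad(n\ge m\ge N).$$
This holds, for example, if $a_n$ is the sum of an $o(b_n)$ term and a summable term. Put
$$\lambda_n=1-\beta_n,\qquad\delta_n=\lambda_n\min\{\gamma_n,1-\gamma_n\}.$$
Our condition is $\alpha_n\ll\delta_n$. It implies $\alpha_n\to0$, but it allows $\delta_n=0$ on a set of density one.

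Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let $\sum\alpha_n=\infty$. Theorem 2.1 shows that, if $E$ is strictly convex and $\alpha_n\ll\delta_n$, then convergence to $q$ is equivalent to $\|x_n-T_1z_n\|\to0$. Theorem 2.2 shows that strict convexity and $\alpha_n\ll\delta_n$ are always necessary for convergence to a common fixed point for all data. It also shows that they are sufficient under any one of four side conditions. These cover (iii) without (ii), as well as arbitrary controls with $\liminf\beta_n>0$ in uniformly convex spaces. For its restricted class of pairs, Theorem 1.2 needs neither of our two conditions; they are exactly the cost of removing the restriction.

We now collect the tools. Put
$$\varphi(x)=\tfrac12\|x\|^2,\qquad U_t=T_1(tI+(1-t)T_2)\quad(0\le t\le1).$$
Each $U_t$ is nonexpansive and fixes $F$. Moreover $T_1z_n=U_{\gamma_n}x_n$ and $\|U_tx-U_sx\|\le|t-s|\,\|x-T_2x\|$. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

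**Lemma 1.1** (see [16]). *If the norm of $E$ is uniformly Gâteaux differentiable, then $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. For each $h\in E$,*
$$\varphi(x+th)=\varphi(x)+t\langle h,Jx\rangle+o(t)\qquad(t\to0)$$
*uniformly for bounded $x$. Also*
$$\varphi(x+h)\le\varphi(x)+\langle h,J(x+h)\rangle.\tag{1.3}$$
*If $E$ is also strictly convex, then $\varphi$ is strictly convex, and hence $\langle y-x,Jx\rangle<0$ whenever $\|y\|\le\|x\|$ and $y\ne x$.*

**Lemma 1.2** (Cominetti, Soto and Vaisman [3]). *Let $S$ be a nonexpansive self-mapping of a bounded convex subset $D$ of a normed space. If $w_0\in D$ and $w_{k+1}=(1-t_k)w_k+t_kSw_k$ with $t_k\in[0,1]$, then*
$$\|w_n-Sw_n\|\le\operatorname{diam}(D)\Big(\pi\sum_{k<n}t_k(1-t_k)\Big)^{-1/2}.$$

The next statement is an interval form of Xu's lemma [18].

**Lemma 1.3.** *Let $b_n\in[0,1]$, $\sum b_n=\infty$ and $a_n\ll b_n$. If $s_{n+1}\le(1-b_n)s_n+\eta b_n+a_n$ for all $n$, then $\limsup s_n\le\eta$.*

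*Proof.* Given $\varepsilon>0$, take $N$ corresponding to $\varepsilon/2$ in the definition of $\ll$. The numbers $t_n=s_n-\eta-\varepsilon$ satisfy $t_{n+1}\le(1-b_n)t_n+a_n-\varepsilon b_n$. They cannot be positive for all $n\ge N$, since summation would then give $t_n\to-\infty$. If $n$ is large and $t_n>0$, let $l\ge N$ be the last earlier index with $t_l\le0$. Then $t_n\le a[l,n)-\varepsilon b[l,n)\le\varepsilon/2$. ∎

**Lemma 1.4.** *Let $x,x',v\in E$, $0\le\theta\le\frac12$ and $z=(1-\theta)x+\theta x'$. Then*
$$\varphi(z-v)+\varphi(z)\le\varphi(x-v)+\max\{\varphi(x),\varphi(x')\}+\theta\big(\varphi(x'+v)+\varphi(x'-v)-2\varphi(x')\big).$$

*Proof.* Apply convexity of $\varphi$ to
$$z-v=(1-\theta)(x-v)+\theta(x'-v),\qquad z=(1-2\theta)x+\theta(x-v)+\theta(x'+v),$$
and add the results. ∎

The following facts are essentially known (Bruck [1], Reich [12], Takahashi and Ueda [17]).

**Lemma 1.5.** *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and take admissible data. Then each $F(U_t)$ is closed and convex, $F(U_t)=F$ for $0<t<1$, and (1.2) has exactly one solution $q$.*

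*Proof.* The first assertion holds for every nonexpansive self-mapping of a closed convex set in a strictly convex space. If $x=U_tx$, $0<t<1$ and $p\in F$, then $\|x-p\|\le\|t(x-p)+(1-t)(T_2x-p)\|$. Strict convexity gives $T_2x=x$, and then $T_1x=x$.

Put $S=U_{1/2}$ and let $w_i=t_if(w_i)+(1-t_i)Sw_i$, where $t_i\in(0,1)$ and $t_i\to0$. For $p\in F$, the inequality $\langle w_i-Sw_i,J(w_i-p)\rangle\ge0$ gives
$$\langle f(w_i)-w_i,J(w_i-p)\rangle\ge0,\qquad(1-\rho)\|w_i-p\|^2\le\langle f(p)-p,J(w_i-p)\rangle.\tag{1.4}$$
So $\{w_i\}$ is bounded and $w_i-Sw_i\to0$. The minimizers on $C$ of $y\mapsto\lim_{\mathcal U}\varphi(w_i-y)$ form a nonempty closed convex $S$-invariant set. Its unique point $q$ nearest to a given point of $F$ is fixed by $S$, so $q\in F$.

Minimality gives $\lim_{\mathcal U}\langle f(q)-q,J(w_i-q)\rangle\le0$. By (1.4), $w_i\to q$ along $\mathcal U$, and $q$ solves (1.2). For two solutions $q,q'$, adding their inequalities gives $(1-\rho)\|q-q'\|^2\le0$. ∎

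The last lemma is the main new ingredient. It uses penalized asymptotic centers, in the tradition of Edelstein [5] and of [12, 17]. Examining the indices at which the control changes is an idea from the theory of unrestricted products; compare Dye and Reich [4].

**Lemma 1.6.** *In the setting of Lemma 1.5, let $C$ be separable. For each $i$, let $u_0,\dots,u_N\in C$ satisfy*
$$u_{k+1}=(1-\lambda_k)u_k+\lambda_kU_{\gamma_k}u_k\qquad(0\le k<N),$$
*where $N\ge1$, the points $u_k$ and the numbers $\lambda_k,\gamma_k\in[0,1]$ depend on $i$, and $u_0$ is bounded in $i$. Put $\theta_k=\min\{\gamma_k,1-\gamma_k\}$ and $\delta_k=\lambda_k\theta_k$. Suppose that, as $i\to\infty$,*

(a) $\max_{k<N}\|u_k-U_{\gamma_k}u_k\|\to0$;

(b) $\delta[0,N)\to\infty$;

(c) $\|u_0-p\|-\|u_N-p\|\to0$ *for every $p\in F$.*

*Then $\lim_{\mathcal U}\langle f(q)-q,J(u_0-q)\rangle\le0$.*

*Proof.* In this proof, limits in $i$ are taken along $\mathcal U$, and statements depending on $i$ are meant for $\mathcal U$-almost all $i$. A *time* is a sequence $k=(k_i)$ with $0\le k_i<N_i$. Times are linearly ordered modulo $\mathcal U$. For a time $k$ we write $u_k$ for $u_{k_i}$, and similarly for the parameters. For $k\le l\le N$ put
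$$s(k,l)=\lim\delta[k_i,l_i)\in[0,\infty].$$

The distances from $u_k$ to points of $F$ are nonincreasing in $k$, so all the $u_k$ lie in one bounded set. Fix $\Lambda>0$, and for each time $k$ define
$$\Psi_k(y)=\lim\varphi(u_k-y)+\Lambda\varphi(y-q).$$
This function is continuous, coercive and strictly convex. Let $c_k$ be its unique minimizer on $C$, and put $m_k=\Psi_k(c_k)$. The points $c_k$ are uniformly bounded, because $\Lambda\varphi(c_k-q)\le\Psi_k(q)$.

By (c), all the $\Psi_k$ have the same restriction to $F$. From now on, $p$ denotes the minimizer of this restriction and $\mu$ its minimum. Call $k$ *bad* if $m_k<\mu$, or equivalently if $c_k\notin F$. Steps 1–4 show that the time $0$ is not bad.

*Step 1: the centers at bad times.* Put $e_k=0$ if $\gamma_k\le\frac12$, and $e_k=1$ otherwise. Let $(A_0,B_0)=(T_2,I)$ and $(A_1,B_1)=(I,T_2)$. Then
$$U_e=T_1A_e\quad(e=0,1),\qquad U_{\gamma_k}=T_1Z_k,\qquad Z_k=(1-\theta_k)A_{e_k}+\theta_kB_{e_k}.$$
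Say that $c\in C$ is *steady on* $[k,l)$ if $U_{e_j}c=c$ for all $k_i\le j<l_i$. For a time $k$, let $k_i^+$ be the first index $j\in(k_i,N_i)$ with $e_j\ne e_{k_i}$, or $N_i$ if there is none.

Let $k$ be a time and $t=\lim\gamma_k$. By (a), $\lim\|u_k-U_tu_k\|=0$. Hence $\Psi_k(U_ty)\le\Psi_k(y)$ on $C$, and so $U_tc_k=c_k$. If $k$ is bad, Lemma 1.5 forces $t\in\{0,1\}$. Thus, for bad $k$,
$$\lim\theta_k=0,\qquad\lim\|u_k-U_{e_k}u_k\|=0,\qquad c_k\text{ is steady on }[k,k^+).\tag{1.5}$$
If $k^+<N$, then $\Psi_{k^+}=\Psi_{k^+-1}$ by (a), while $e_{k^+}\ne e_{k^+-1}$. Consequently,
$$\text{if }k^+\text{ is a bad time, then }U_0c_{k^+}=U_1c_{k^+}=c_{k^+}.\tag{1.6}$$
In that case $c_{k^+}$ is steady on every interval.

*Step 2: badness persists.* Let $k$ be bad, and let $c=c_k$ be steady on $[k,l)$. We claim that there are $w\in C$ and $\mu'<\mu$ such that $\Psi_j(w)\le\mu'$ for every time $j\in[k,l]$ with $s(k,j)<\infty$.

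For $0<t<1$ put $y=p+t(c-p)$. Suppose $U_ec=c$. Then $U_ey=y$ by Lemma 1.5. We also have
$$\|A_ey-p\|\le t\|c-p\|,\qquad\|A_ey-A_ec\|\le(1-t)\|c-p\|,\qquad\|A_ec-p\|\ge\|c-p\|.$$
Strict convexity therefore gives $A_ey=p+t(A_ec-p)$.

Put $G(x)=\varphi(x-y)+\varphi(x-p)$. For an index $k_i\le j<l_i$ and $e=e_j$, apply Lemma 1.4 with $x=A_eu_j-p$, $x'=B_eu_j-p$ and $v=t(A_ec-p)$. Together with Lemma 1.1, it gives
$$G(U_{\gamma_j}u_j)\le\varphi(Z_ju_j-A_ey)+\varphi(Z_ju_j-p)\le G(u_j)+\theta_j\omega(t),$$
where $\omega(t)=o(t)$ does not depend on $i$ or $j$. By convexity, $G(u_{j+1})\le G(u_j)+\delta_j\omega(t)$.

Now let $j\in[k,l]$ be a time with $s(k,j)<\infty$. Summing, and using $\Psi_j(p)=\Psi_k(p)=\mu$, we get
$$\Psi_j(y)\le\Psi_k(y)+s(k,j)\omega(t)\le\mu-t(\mu-m_k)+s(k,j)\omega(t).$$
So the derivative of $\Psi_j$ at $p$ in the direction $c-p$ is at most $-(\mu-m_k)$. This bound does not involve $s(k,j)$. By Lemma 1.1, the difference quotients converge uniformly in $j$. Hence a single small $t$ gives the claim, with $w=p+t(c-p)$ and $\mu'=\mu-t(\mu-m_k)/2$.

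*Step 3: strict descent.* Let $a\le b$ be times with $0<s(a,b)<\infty$, and suppose that all times in $[a,b]$ are bad. We claim that $m_b<m_a$.

If $U_{e_j}c=c$, then $\|u_{j+1}-c\|\le\|u_j-c\|+\delta_j\|c-T_2c\|$. Hence there is a constant $K>0$ such that
$$\Psi_l(c_k)\le m_k+Ks(k,l)\quad\text{whenever }c_k\text{ is steady on }[k,l).\tag{1.7}$$
Splitting $[k,l)$ at $k^+$ if $k^+<l$, and using (1.5) and (1.6), we obtain
$$m_l\le m_k+Ks(k,l)\qquad(a\le k\le l\le b).\tag{1.8}$$
We next show that each $k\in[a,b]$ admits an $h>0$ such that
$$m_l<m_k\quad\text{whenever }k\le l\le b\text{ and }0<s(k,l)\le h.\tag{1.9}$$

First consider only those $l$ for which $c=c_k$ is steady on $[k,l)$. For each $e$ with $U_ec=c$, put $v_e=B_ec-A_ec$. Since $c\notin F$, we have $v_e\ne0$. Also $\|B_ec-q\|\le\|c-q\|\le\|A_ec-q\|$. By Lemma 1.1 there is an $\varepsilon>0$ with
$$\Lambda\langle v_e,J(A_ec-q)\rangle\le-3\varepsilon$$
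for these $e$. Define $\Phi_{j,e}(y)=\lim\varphi(A_eu_j-y)+\Lambda\varphi(y-q)$. Again by Lemma 1.1, there is a $t\in(0,1)$ such that, for these $e$ and all times $j$,
$$\Phi_{j,e}(A_ec+tv_e)-\Phi_{j,e}(A_ec)\le-t\big(\lim\langle v_e,J(A_eu_j-A_ec)\rangle+2\varepsilon\big).\tag{1.10}$$

Put $h=t\varepsilon/(4K)$. Suppose that $0<s(k,l)\le h$ but $m_l\ge m_k$. Let $j\in[k,l)$ be any time, and let $e=e_j$. By (1.7) and (1.8),
$$\Psi_j(c)\le m_k+Kh\le m_j+2Kh.$$
By (1.5), $\Phi_{j,e}(y)\ge\Psi_j(T_1y)\ge m_j$ for $y\in C$. On the other hand, $\Phi_{j,e}(A_ec)\le\Psi_j(c)$. So the left side of (1.10) is at least $-2Kh$. Since $\lim\theta_j=0$, it follows that
$$\lim\langle v_e,J(Z_ju_j-A_ec)\rangle=\lim\langle v_e,J(A_eu_j-A_ec)\rangle\le-\tfrac32\varepsilon.$$
Choosing $j_i$ to maximize the pairing on the left, we conclude that
$$\langle v_{e_j},J(Z_ju_j-A_{e_j}c)\rangle\le-\varepsilon\quad\text{for all indices }k_i\le j<l_i.$$
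For such an index, (1.3) and $Z_jc=A_{e_j}c+\theta_jv_{e_j}$ give
$$\varphi(U_{\gamma_j}u_j-c)\le\varphi(Z_ju_j-A_{e_j}c)\le\varphi(Z_ju_j-Z_jc)-\varepsilon\theta_j\le\varphi(u_j-c)-\varepsilon\theta_j.$$
Thus $\varphi(u_{j+1}-c)\le\varphi(u_j-c)-\varepsilon\delta_j$. Summation yields $m_l\le m_k-\varepsilon s(k,l)<m_k$, a contradiction.

We now remove the steadiness restriction. If $s(k,k^+)>0$, decrease $h$ below this number and use (1.5). If $s(k,k^+)=0$, every $l$ in (1.9) exceeds $k^+$. If there is such an $l$, then $k^+$ is a bad time, and by (1.6) the case already proved applies to $k^+$. With its constant $h$ we get $m_l<m_{k^+}\le m_k$. This proves (1.9).

Put $S=s(a,b)$. By (1.5), $\lim\max_{a_i\le j\le b_i}\delta_j=0$. So for $0\le r\le S$ we can choose a time $k(r)\in[a,b]$ with $s(a,k(r))=r$, taking $k(0)=a$ and $k(S)=b$. By (1.9), $m_{k(r_1)}<m_a$ for some $r_1>0$. Let
$$r_2=\sup\{r\in[r_1,S]:m_{k(r)}\le m_{k(r_1)}\}.$$
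Then (1.8) gives $m_{k(r_2)}\le m_{k(r_1)}$, and (1.9) forces $r_2=S$. Hence $m_b<m_a$.

*Step 4: a maximum principle.* Suppose that $0$ is bad. Then there are a time $k_0$ with $s(k_0,N)=\infty$, a point $w\in C$ and a number $\mu'<\mu$ such that
$$\Psi_j(w)\le\mu'\quad\text{for all times }j\ge k_0\text{ with }s(k_0,j)<\infty.\tag{1.11}$$
Indeed, if $s(0,0^+)=\infty$, take $k_0=0$ and apply Step 2 to $[0,0^+)$. Otherwise $0^+<N$ by (b), and $0^+$ is bad by Step 2. In view of (1.6), we may then take $k_0=0^+$ and apply Step 2 to $[0^+,N)$.

We use the standard diagonal principle for ultrafilters. Suppose that sets $S(i,r)\subset\{0,\dots,N_i-1\}$ decrease in $r$ and, for each $r$, are nonempty for almost all $i$. Then there is a time $b$ such that, for each $r$, $b_i\in S(i,r)$ for almost all $i$. To obtain it, choose $b_i$ from the last nonempty $S(i,r)$ with $r\le i$.

Let $\mathcal A$ consist of the times $b\ge k_0$ such that $s(k_0,b)=\infty$ and $\Psi_j(w)\le\mu'$ for all times $j\in[k_0,b]$. Write $\psi_j(y)=\varphi(u_j-y)+\Lambda\varphi(y-q)$, before passing to the limit in $i$. Then $b\in\mathcal A$ if and only if, for every integer $r\ge1$ and almost all $i$,
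$$b\ge k_0,\qquad\delta[k_0,b)\ge r,\qquad\max_{k_0\le j\le b}\psi_j(w)\le\mu'+1/r.\tag{1.12}$$
For fixed $r$, the first index $b$ with $\delta[k_0,b)\ge r$ satisfies (1.12), by (1.11). The diagonal principle shows that $\mathcal A\ne\emptyset$.

Put $m^*=\sup_{b\in\mathcal A}m_b\le\mu'$, and let $\{\xi_\nu\}$ be dense in $C$. For each $r$, some time satisfies both (1.12) and
$$\psi_b(\xi_\nu)\ge m^*-1/r\qquad(\nu\le r).$$
A second use of the diagonal principle gives $b\in\mathcal A$ with $m_b=m^*$.

Let $a_i$ be the largest index with $\delta[a_i,b_i)\ge1$. Then $a\in\mathcal A$, $1\le s(a,b)\le2$, and all times in $[a,b]$ are bad. Step 3 gives $m_a>m^*$, which is impossible. So $0$ is not bad.

*Step 5: conclusion.* We now know that $p$ minimizes $\Psi_0$ on $C$. Differentiating in the direction $f(q)-p$ and using (1.2), we get
$$\lim\langle f(q)-p,J(u_0-p)\rangle\le\Lambda\big(\langle f(q)-q,J(p-q)\rangle-\|p-q\|^2\big)\le0.$$
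Moreover $\Lambda\varphi(p-q)\le\lim\varphi(u_0-q)$, so $p\to q$ as $\Lambda\to\infty$. The uniform continuity in Lemma 1.1 gives the assertion. ∎

## 2. Main Results

**Theorem 2.1.** *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm. Let $\{x_n\}$ be generated by (1.1) from admissible data, where*
$$\sum\alpha_n=\infty,\qquad\alpha_n\ll(1-\beta_n)\min\{\gamma_n,1-\gamma_n\}.$$

(A) *$\{x_n\}$ converges strongly to the solution $q$ of (1.2) if and only if $\|x_n-T_1z_n\|\to0$.*

(B) *If $E$ is uniformly convex and $\liminf\beta_n>0$, then $\{x_n\}$ converges strongly to $q$.*

*Proof.* For every $p\in F$ we have $\|x_n-T_1z_n\|\le2\|x_n-p\|$, which gives necessity in (A). We prove the two convergence assertions together.

We begin with the basic estimates. Since $\|y_n-q\|\le\|x_n-q\|$, induction gives
$$\|x_n-q\|\le\max\{\|x_0-q\|,\ \|f(q)-q\|/(1-\rho)\}.$$
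Replace $C$ by the smallest closed convex set that contains $x_0$ and $q$ and is invariant under $T_1,T_2,f$. We may thus assume that $C$ is separable; the point $q$ still solves (1.2).

Put $g_n=\langle f(q)-q,J(x_n-q)\rangle$. Let $M>0$ bound $\|x_n-q\|$, $\|f(x_n)-y_n\|$, $\|x_n-T_1z_n\|$ and $|g_n|$. Applying (1.3) with $h=\alpha_n(f(q)-q)$, we get
$$\varphi(x_{n+1}-q)\le(1-(1-\rho)\alpha_n)\varphi(x_n-q)+\alpha_ng_{n+1}.\tag{2.1}$$
We also have
$$\|x_{n+1}-p\|\le\|y_n-p\|+M\alpha_n\le\|x_n-p\|+M\alpha_n\qquad(p\in F).\tag{2.2}$$
Choose a dense sequence $\{p_\nu\}_{\nu\ge1}$ in $F$ and put
$$D_n=\sum_{\nu\ge1}2^{-\nu}\big(\|x_n-p_\nu\|-\|q-p_\nu\|\big).$$
Then $|D_n|\le M$, and $D_n-M\alpha[0,n)$ is nonincreasing.

The hypotheses imply $\sum\delta_n=\infty$. For an integer $r\ge1$, let $n^{(r)}$ be the least $l$ with $\delta[n+1,l)\ge r$. Since $\delta[n,n^{(r)})\le r+1$, we have
$$\alpha[n,n^{(r)})\to0\quad(n\to\infty)\quad\text{for each fixed }r.\tag{2.3}$$

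Fix $\eta>0$ and let $B=\{n:g_{n+1}>\eta\}$. In the spirit of Maingé [9], we show that a large anchor term forces a decrease of distances. Precisely, we claim that for some $r$,
$$D_{n+1}-D_{n^{(r)}}\ge1/r\quad\text{for all sufficiently large }n\in B.\tag{2.4}$$
Suppose not. By (2.3), there are $n_i\in B$ with $n_i\ge i$ such that the intervals $I_i=[a_i,b_i)=[n_i+1,n_i^{(i)})$ satisfy
$$\alpha[a_i,b_i)\le1/i,\qquad\delta[a_i,b_i)\ge i,\qquad D_{a_i}-D_{b_i}<1/i.$$
The numbers $\|x_{a_i}-p_\nu\|-\|x_{b_i}-p_\nu\|+M/i$ are nonnegative by (2.2). Their sum with weights $2^{-\nu}$ is at most $(1+M)/i$. By density,
$$\|x_{a_i}-p\|-\|x_{b_i}-p\|\to0\qquad(p\in F).\tag{2.5}$$

There are sets $X_i\subset I_i$ such that
$$\sum_{k\in X_i}\lambda_k\to0,\qquad\max_{k\in I_i\setminus X_i}\|x_k-T_1z_k\|\to0.\tag{2.6}$$
In case (A), take $X_i=\emptyset$. In case (B), fix $\varepsilon>0$. We have $\|T_1z_k-q\|\le\|x_k-q\|\le M$ and $\min\{\lambda_k,\beta_k\}\ge\beta_k\lambda_k$. Uniform convexity therefore gives a $\kappa>0$ such that, for large $k$,
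$$\|x_k-T_1z_k\|\ge\varepsilon\quad\Longrightarrow\quad\|y_k-q\|\le\|x_k-q\|-\kappa\lambda_k.$$
By (2.2) and (2.5), the sum of $\lambda_k$ over such $k\in I_i$ tends to zero. Letting $\varepsilon$ tend to zero sufficiently slowly with $i$ gives (2.6).

For each large $i$, start at $u_0=x_{a_i}$ and apply in order the mappings $(1-\lambda_k)I+\lambda_kU_{\gamma_k}$ for $k\in I_i\setminus X_i$. By nonexpansiveness, the resulting finite orbit differs at every stage from the corresponding $x_k$, $a_i\le k\le b_i$, by at most
$$M\Big(\alpha[a_i,b_i)+\sum_{k\in X_i}\lambda_k\Big)\to0.$$
So (2.6) and (2.5) give conditions (a) and (c) of Lemma 1.6. Condition (b) holds because $\delta[a_i,b_i)\ge i$ and $\delta_k\le\lambda_k$. The lemma yields $\lim_{\mathcal U}g_{a_i}\le0$, although $g_{a_i}>\eta$. This proves (2.4).

We deduce that $\alpha_n1_B(n)\ll\alpha_n$. With $r$ as in (2.4), put $\varepsilon_m=\sup_{n\ge m}\alpha[n,n^{(r)})$, which tends to zero. Take $m$ so large that $\varepsilon_m\le1$ and (2.4) holds from $m$ on. Given $l>m$, cover $B\cap[m,l)$ by disjoint intervals $[n,n^{(r)})$, each starting at the first point of $B\cap[m,l)$ not yet covered. Let $R$ be their number.

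On each of these intervals, the nonincreasing sequence $D_k-M\alpha[0,k)$ drops by at least $1/r$. Hence $R/r\le2M+M(\alpha[m,l)+1)$, and
$$\sum_{n\in B\cap[m,l)}\alpha_n\le R\varepsilon_m\le3rM\varepsilon_m\,(1+\alpha[m,l)),$$
as required.

To finish, insert $\alpha_ng_{n+1}\le\eta\alpha_n+M\alpha_n1_B(n)$ in (2.1). Lemma 1.3 gives $\limsup\varphi(x_n-q)\le\eta/(1-\rho)$. Since $\eta$ was arbitrary, $x_n\to q$. ∎

**Theorem 2.2.** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let $\sum\alpha_n=\infty$. Assume one of the following:*

(H1) $\limsup\beta_n<1$ *and* $|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|\ll\alpha_n$;

(H2) $\liminf\beta_n>0$ *and* $\gamma_{n+1}-\gamma_n\ll1-\beta_n$;

(H3) $\limsup\beta_n<1$, $\gamma_n\to0$ *and* $\gamma_n\ll\beta_n$;

(H4) $\liminf\beta_n>0$ *and $E$ is uniformly convex.*

*Then the following are equivalent.*

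(1) *For all admissible data, (1.1) converges strongly to a common fixed point of $T_1$ and $T_2$.*

(2) *$E$ is strictly convex and $\alpha_n\ll(1-\beta_n)\min\{\gamma_n,1-\gamma_n\}$.*

*In that case the limit is the solution of (1.2). The implication (1)⇒(2) holds without any of (H1)–(H4).*

*Proof.* Assume (1). If $E$ is not strictly convex, there are distinct unit vectors $v_1,v_2$ and a functional $\ell$ of norm one with $\ell(v_1)=\ell(v_2)=1$. Take $C=E$, $T_jx=\ell(x)v_j$, $f\equiv v_1$ and $x_0=v_1$. Then $x_n=v_1$ for all $n$, while $T_2v_1\ne v_1$. This contradicts (1).

Next identify a line in $E$ isometrically with $\mathbb R$. On it take $T_1x=|x|$, $T_2x=-x$, $f\equiv1$ and $x_0=1$. Then $F=\{0\}$, $x_n>0$ and
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-2\delta_n)x_n.$$
Hence $\alpha_n\le x_{n+1}-x_n+(\alpha_n+2\delta_n)x_n$. By (1), $x_n\to0$. For $0<\varepsilon<1$ and large $m$, summation gives
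$$(1-\varepsilon)\,\alpha[m,n)\le\varepsilon\,(1+2\delta[m,n)).$$
So $\alpha_n\ll\delta_n$, and (2) holds.

Conversely, assume (2). Case (H4) is Theorem 2.1(B). In the other cases it suffices to prove $\|x_n-T_1z_n\|\to0$. As shown above, $\{x_n\}$ lies in a set $D=\{x\in C:\|x-q\|\le M\}$, and this set is invariant under every $U_t$. Below, $M'$ denotes a constant depending only on the data.

Under (H1), let $d_n$ be the sum of the three absolute differences. The mapping that sends $x_n$ to $x_{n+1}$ has Lipschitz constant at most $1-(1-\rho)\alpha_n$, and two consecutive such mappings differ on $D$ by at most $M'd_n$. Thus
$$\|x_{n+2}-x_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_{n+1}-x_n\|+M'd_n.$$
Lemma 1.3 gives $x_{n+1}-x_n\to0$. Since $\lambda_n\|x_n-T_1z_n\|\le\|x_{n+1}-x_n\|+M\alpha_n$ and $\liminf\lambda_n>0$, the residuals tend to zero.

Under (H2) or (H3), put $\kappa_n=\beta_n\lambda_n$. In the first case $\delta_n\le\lambda_n=O(\kappa_n)$, and in the second $\delta_n\le\gamma_n\ll\kappa_n$. In both cases $\alpha_n\ll\kappa_n$, and hence $\sum\kappa_n=\infty$.

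Fix $L>0$. For large $n$, let $m=m(n)$ be the largest index with $\kappa[m,n)\ge L$. Then $m\to\infty$ and $\kappa[m,n)\le L+1$. Put $t_n=\gamma_n$ under (H2), and $t_n=0$ under (H3). The hypotheses give
$$\epsilon_n:=\alpha[m,n)+\sum_{m\le k<n}\lambda_k|\gamma_k-t_n|+|\gamma_n-t_n|\to0.$$
Define $w_m=x_m$ and $w_{k+1}=\beta_kw_k+\lambda_kU_{t_n}w_k$ for $m\le k<n$. Nonexpansiveness gives $\|x_n-w_n\|\le M'\epsilon_n$. By Lemma 1.2,
$$\limsup_{n\to\infty}\|x_n-U_{\gamma_n}x_n\|\le\frac{2M}{\sqrt{\pi L}}.$$
Let $L\to\infty$ and apply Theorem 2.1(A). ∎

Two special cases follow. The first concerns the controls of [11].

**Corollary 2.3.** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, for instance uniformly smooth. Assume (i) and (iii) of Theorem 1.2. Then (1.1) converges strongly to a common fixed point for all admissible data if and only if $E$ is strictly convex and $\alpha_n\ll\delta_n$. If (ii) also holds, the last condition is equivalent to $\alpha_n\ll\gamma_n$.*

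*Proof.* By (iii), $\{\beta_n\}$ converges. If its limit is less than $1$, then (H1) holds, and otherwise (H2) holds. Under (ii), $\gamma_n/2\le\delta_n\le\gamma_n$ for large $n$. ∎

For example, let $\alpha_n=1/(n+2)$ and $\beta_n=0$. Put $\gamma_n=k^{-2}$ for $k^4\le n<k^4+k^2$, $k\ge2$, and $\gamma_n=0$ elsewhere. Then (i)–(iii) and $\alpha_n\ll\gamma_n$ hold, although $\gamma_n$ vanishes on a set of density one.

**Corollary 2.4.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, for instance $L^p$ with $1<p<\infty$. Let $\alpha_n=1/(n+2)$, let $\liminf\beta_n>0$, and let $\gamma_n\in[0,1]$ be arbitrary. Then (1.1) converges strongly to a common fixed point for all admissible data if and only if*
$$\lim_{n\to\infty}\sum_{n\le k<rn}(1-\beta_k)\min\{\gamma_k,1-\gamma_k\}=\infty\quad\text{for every }r>1.$$

*Proof.* Since $\sum_{n\le k<rn}\alpha_k\to\log r$, the condition follows from $\alpha_n\ll\delta_n$. Conversely, given $\varepsilon>0$, choose $r>1$ with $\log r<\varepsilon$. Cut $[m,n)$ into consecutive blocks $[l,\lceil rl\rceil)$ and one incomplete block. For large $m$, every block has $\alpha$-sum at most $\varepsilon$, and every complete block has $\delta$-sum at least $1$. Thus $\alpha_n\ll\delta_n$. Now apply Theorem 2.2 under (H4). ∎

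For instance, one may take $\beta_n=\frac12$, put $\gamma_n=\frac12$ at the perfect squares, and choose all other $\gamma_n$ freely.

**Remark 2.5.** Some side condition is needed in Theorem 2.2, because (1.1) contains Halpern's iteration. On $\mathbb R$, take $T_1=-I$, $T_2=I$, $f\equiv1$, $\beta_n=0$ and $\gamma_n=\frac12$, with $\alpha_{2k}=1/(k+2)$ and $\alpha_{2k+1}=2^{-k-1}$. Condition (2) holds, but
$$x_{2k+2}+1=(1-\alpha_{2k})(x_{2k}+1)+O(2^{-k}),$$
so $x_{2k}\to-1\notin F$. We have not determined whether uniform convexity can be weakened to strict convexity in Theorem 2.1(B).
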